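# A Short Proof of Robustness for Robust Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust computation-aware Gaussian processes (RCaGPs) combine the down-weighting of outliers with low-rank inference. Their main guarantee, due to Sinaga, Martinelli and Kaski, bounds how far one corrupted observation can move the posterior in Kullback–Leibler divergence. However, the published argument needs several pages of matrix estimates and imports a further estimate from the full-rank case. We give a self-contained proof in under a page. It writes the posterior as an exponential tilt of the prior, bounds the normalizing constant by a Gaussian moment generating function, and controls the outlier through one linear identity. A matching lower bound identifies exactly the bounded weight functions for which the guarantee holds. For the weight that RCaGP uses, the method also covers data-dependent actions and any number of outliers.

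## 1 Introduction

Gaussian processes (GPs) are popular in regression and Bayesian optimization because they give predictions and uncertainties in closed form. Exact inference is costly on large datasets, though, and one bad response can move the posterior arbitrarily far. Sinaga, Martinelli and Kaski [1] address both problems with RCaGP, which joins the robust conjugate GP [2] to the computation-aware GP [3, 4].

The robustness of this combination is not automatic, because the low-rank approximation mixes the outlier with clean responses. The guarantee is Proposition 4.1 of [1]. Its proof splits the Gaussian Kullback–Leibler (KL) divergence into trace, quadratic and log-determinant terms. Bounding these takes a Moore–Penrose lemma derived from three Woodbury expansions, fourteen intermediate constants, and an estimate taken from [2].

**Contributions.** We avoid this decomposition by comparing both posteriors with the prior.

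1. **(Simplicity)** We prove the guarantee for every number of actions, using only basic facts about Gaussians. Section 3 and Appendix A contain the entire proof. It uses no trace, determinant, pseudo-inverse or Woodbury identity, and the kernel matrix may be singular.
2. **(Sharpness)** We prove a matching lower bound. It shows that general weights need a derivative condition, which the RCaGP weight satisfies automatically.
3. **(Scope)** For the RCaGP weight, we give one explicit bound valid for all responses and all actions.

## 2 Background

**Robust conjugate GP.** Fix data $\mathcal D=\{(x_l,y_l)\}_{l=1}^n$, a noise variance $\sigma^2>0$ and a prior $f\sim\mathcal{GP}(m,k)$. Translations preserve KL divergence, so we work with the centered vector $g=(f(x_l)-m(x_l))_{l=1}^n$. Its prior is $\pi=\mathcal N(0,K)$, where $K$ is the kernel matrix.

Given a weight $w(x,y)>0$ that is differentiable in $y$, the robust conjugate GP (RCGP) [2] assigns each observation a noise level and a residual:

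$$
\lambda_l=\frac{\sigma^4}{2w(x_l,y_l)^2},\qquad z_l=y_l-m(x_l)-\sigma^2\,\partial_y\log w^2(x_l,y_l). \tag{1}
$$

We put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. In the notation of [1], $\Lambda=\sigma^2\mathbf J_{\mathbf w}$ and $z=\mathbf y-\mathbf m_{\mathbf w}$. The weight adopted in [1, Eq. (12)] is

$$
w(x,y)=\beta\,(1+r^2/c^2)^{-1/2},\qquad r=y-m(x),\quad \beta,c>0. \tag{2}
$$

It satisfies $w\le\beta$, $w|r|\le\beta c$ and $|\partial_y\log w^2|=2|r|/(c^2+r^2)\le 1/c$.

**Robust computation-aware GP.** Let $S\in\mathbb R^{n\times i}$ have linearly independent columns, called actions. The RCaGP posterior of $g$ [1, Eqs. (8)–(11)] is

$$
q=\mathcal N(KCz,\;K-KCK),\qquad C=S\big(S^\top(K+\Lambda)S\big)^{-1}S^\top. \tag{3}
$$

For $i=n$ this is the RCGP posterior. For $i=0$, matrices of the form $S(\cdots)S^\top$ are zero and $q=\pi$.

## 3 RCaGP as a Tilt of the Prior

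As in [4, Lemma S1], we read (3) as exact inference from a projected observation. Treat $\Lambda$ and $z$ as given, draw $g\sim\pi$ and $\varepsilon\sim\mathcal N(0,\Lambda)$ independently, and set $u=S^\top(g+\varepsilon)$. Then $\operatorname{Cov}(u)=S^\top(K+\Lambda)S$ and $\operatorname{Cov}(g,u)=KS$. By Gaussian conditioning, (3) is the law of $g$ given $u=S^\top z$.

Since $u\mid g\sim\mathcal N(S^\top g,S^\top\Lambda S)$, the likelihood is proportional to $\exp(-\frac12(g-z)^\top P(g-z))$, where

$$
P=S(S^\top\Lambda S)^{-1}S^\top .
$$

Bayes' rule therefore gives

$$
\frac{dq}{d\pi}(g)=\frac1Z\exp\!\Big(b^\top g-\tfrac12 g^\top Pg\Big),\qquad b=Pz, \tag{4}
$$

with $Z$ the normalizing constant. We need two facts about $P$:

$$
P\Lambda S=S,\qquad 0\preceq P\preceq\Lambda^{-1}. \tag{5}
$$

The first is immediate from the definition. The second holds because $\Lambda^{1/2}P\Lambda^{1/2}$ is the orthogonal projector onto the column space of $\Lambda^{1/2}S$.

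## 4 Theoretical Analysis

Proposition 4.1 is the robustness guarantee. Propositions 4.2 and 4.3 complement it and play no part in its proof.

Fix an index $j$ and replace $y_j$ by an arbitrary $t\in\mathbb R$. As in [1], the prior, the noise variance, the weight function and the actions stay fixed. Let $q_0$ be the posterior before the replacement and $q$ the posterior after it. The posterior influence function is

$$
\operatorname{PIF}(t)=\operatorname{KL}(q_0\,\|\,q),
$$

and the model is *robust* if this function is bounded. All $O(\cdot)$ bounds below hold uniformly over $t\in\mathbb R$. Write

$$
\omega(t)=w(x_j,t)^2,\qquad \psi(t)=t\,\omega(t)-\sigma^2\omega'(t).
$$

**Proposition 4.1 (Robustness).** *Let $i\in\{0,\dots,n\}$ and $\sup w<\infty$. There are constants $C_1,C_2$, independent of $t$, such that*

$$
\operatorname{PIF}(t)\le C_1\,\psi(t)^2+C_2. \tag{6}
$$

*In particular, let $w$ be the RCaGP weight (2), or any bounded weight with*

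$$
|\omega'(t)|=O\big(1+|t|\,\omega(t)\big). \tag{7}
$$

*Then there are constants $C_1',C_2'$, independent of $t$, such that*

$$
\operatorname{PIF}(t)\le C_1'\,\big(w(x_j,t)^2\,t\big)^2+C_2', \tag{8}
$$

*and RCaGP is robust if $\sup_t|t|\,w(x_j,t)^2<\infty$.*

The proof has two ideas. Dropping the quadratic term from $Z$ shows that the PIF is $O(1+\|b\|^2)$. The identity $P\Lambda S=S$ then shows that column $j$ of $P$ is $O(1/\lambda_j)$, so the outlier contributes $O(|z_j|/\lambda_j)$ to $b$. Appendix A gives the full argument.

Inequality (8) and its consequence are [1, Proposition 4.1]. That statement prints an equality, although its proof concludes with an upper bound, and it omits the absolute value on $t$. It also does not list (7), which is automatic for the weight that defines the model. The next result shows that including (7) loses no nontrivial case in which (8) is true.

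**Proposition 4.2 (Sharpness).** *Let $\sup w<\infty$. Either the PIF vanishes identically, or*

$$
\psi(t)^2=O\big(1+\operatorname{PIF}(t)\big). \tag{9}
$$

*The bound (9) holds whenever $K$ is invertible and row $j$ of $S$ is nonzero. Under (9), RCaGP is robust if and only if $\psi$ is bounded, and (8) holds if and only if (7) does.*

For example, take $w(x,y)^2=(2+\sin(y^4))/(1+y^2)$. Both $w$ and $|y|w^2$ are bounded, but $\omega'(t)=4t^3\cos(t^4)/(1+t^2)+O(1)$ is not. Robustness then fails already for $n=i=1$ and $K>0$. Thus [1, Proposition 4.1] and [2, Proposition 3.2] both need (7) if they are read as claims about arbitrary weights. Appendix B proves Proposition 4.2.

In practice, RCaGP learns its actions from the data, so contamination can change $S$ too. The weight (2) decays fast enough to allow this.

**Proposition 4.3 (Arbitrary responses and actions).** *Let $w$ be given by (2). Let $q$ be the RCaGP posterior at the same inputs, computed from any response vector in $\mathbb R^n$ and any action matrix. Then*

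$$
\operatorname{KL}(q_0\|q)\le \operatorname{KL}(q_0\|\pi)+\frac{2\beta^2}{\sigma^4}\Big(\mathbb E_{q_0}\|g\|^2+n\,(c+\sigma^2/c)^2\Big). \tag{10}
$$

The right side is finite and depends on neither the new responses nor the new actions. Appendix C gives the proof.

## 5 Related Work

**Posterior influence functions** were studied for parametric models in [6, 7]. Altamirano et al. [2] stated the bound (8) for RCGP. Sinaga et al. extended the robustness analysis to computation-aware inference in a workshop paper [5] and then in [1], which is the closest earlier work. We know of no other proof for that setting. Related KL bounds exist for Kalman filters [8] and for spatio-temporal and multi-output GPs [9, 10]. Bharti et al. [11] explicitly assume a bounded weight gradient in score-matching inference. Ezzerg et al. [12] bound the shift of the RCGP mean under several corruptions.

**Computation-aware GPs** were introduced in [3]. The conditioning argument of Section 3 is that of Wenger et al. [4], with $\Lambda$ in place of $\sigma^2I$. The proof in [1, Appendix D] instead takes $KC\Lambda$ as the covariance and inverts $C$, which is singular for $i<n$. It also treats $\sup w^{-2}$ as finite, which fails for (2). Our argument needs neither step.

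**Posterior stability and scaled projections** supply the other precedents. Bounding the KL divergence through log-likelihoods and normalizing constants is standard in Bayesian inverse problems; see Sprungk [13]. The matrix $P\Lambda$ is a scaled projection, and such matrices are known to be bounded uniformly over positive diagonal $\Lambda$ [14, 15]. Step 2 of Appendix A is an easy special case of that fact, and we prove it directly.

## 6 Conclusion

The robustness of RCaGP follows from the tilt (4) and the two facts in (5). For bounded weights, the resulting bound is sharp up to constants unless the PIF vanishes identically. For the weight (2), robustness survives relearning the actions and corrupting every response.

**Limitations.** Like the guarantee in [1], our results hold the prior and the hyperparameters $\sigma,\beta,c$ fixed, so they do not cover refitting these to contaminated data. The constants depend on the clean data and are not optimized. We do not revisit the worst-case error identity [1, Proposition 4.2], whose proof is already short.

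---

# Supplementary Material

- Appendix A proves the main result, Proposition 4.1.
- Appendix B proves the lower bound, Proposition 4.2.
- Appendix C proves the extension, Proposition 4.3.

Throughout, $q,\Lambda,z,P,b,Z$ refer to the contaminated data, and $e_1,\dots,e_n$ is the standard basis.

## A Robustness Property

We show that $\operatorname{PIF}(t)=O(1+\psi(t)^2)$ for every bounded weight, and deduce (8).

*Proof of Proposition 4.1:* Among the numbers in (1), only $\lambda_j$ and $z_j$ depend on $t$. Since $w$ is bounded, (5) gives $\|P\|\le\|\Lambda^{-1}\|=O(1)$.

**Step 1: the PIF is $O(1+\|b\|^2)$.** Since $P\succeq0$, we have $Z\le\mathbb E_\pi e^{b^\top g}=e^{b^\top Kb/2}$. Hence, by (4),

$$
\begin{aligned}
\operatorname{PIF}(t)&=\operatorname{KL}(q_0\|\pi)-\mathbb E_{q_0}\log\frac{dq}{d\pi}\\
&\le \operatorname{KL}(q_0\|\pi)+\mathbb E_{q_0}\Big[\tfrac12g^\top Pg-b^\top g\Big]+\tfrac12b^\top Kb\;=\;O(1+\|b\|^2).
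\end{aligned}
$$

Here $q_0$ is a fixed Gaussian, and $\operatorname{KL}(q_0\|\pi)$ is finite because, by (4), it is the $q_0$-mean of a quadratic polynomial.

**Step 2: $\lambda_jPe_j=O(1)$.** If row $j$ of $S$ is zero, then $Pe_j=0$. Otherwise some column $s$ of $S$ has $s_j\ne0$, and the identity $P\Lambda s=s$ from (5) reads

$$
s_j\,\lambda_jPe_j=s-\sum_{l\ne j}s_l\lambda_lPe_l=O(1).
$$

**Step 3: conclusion.** By (1), $z_j/\lambda_j=2\sigma^{-4}\big(\psi(t)-m(x_j)\omega(t)\big)$, and $\omega$ is bounded. Step 2 therefore gives

$$
b=\frac{z_j}{\lambda_j}\,\lambda_jPe_j+\sum_{l\ne j}z_lPe_l=O\big(1+|\psi(t)|\big).
$$

Inserting this in Step 1 proves (6). Under (7) we have $|\psi(t)|=O(1+|t|\omega(t))$, which gives (8) and the robustness claim. The weight (2) satisfies (7) because $|\omega'|\le\beta^2/c$. ∎

## B The Bound Is Sharp

*Proof of Proposition 4.2:* Let $\Lambda_0,P_0$ be the matrices for the clean data. Put $p=P_0e_j$ and write $\Lambda-\Lambda_0=\delta\,e_je_j^\top$. By (5) and its transpose, $P_0\Lambda_0P=P$ and $P_0\Lambda P=P_0$. Subtracting gives the first identity below. Transposing it and applying it to $e_j$ gives the second:

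$$
P_0-P=\delta\,p\,e_j^\top P,\qquad p=(1+\delta p_j)\,Pe_j. \tag{S1}
$$

**Case $Kp=0$.** By (S1), $KP=KP_0$. Also $Kb=KP_0z$ does not depend on $z_j$. Since $g$ lies in the range of $K$ almost surely under $\pi$, the density (4) does not depend on $t$. Thus the PIF vanishes identically.

**Case $Kp\ne0$.** This case applies whenever $K$ is invertible and $S^\top e_j\ne0$, because then $p_j>0$.

Since $\lambda_j$ is bounded away from zero, $|1+\delta p_j|=O(\lambda_j)$. So (S1) gives $1/\lambda_j=O(\|KPe_j\|)$. The expressions for $z_j/\lambda_j$ and $b$ in Step 3 of Appendix A now yield

$$
|\psi(t)|=O\big(1+|z_j|\,\|KPe_j\|\big)=O(1+\|Kb\|). \tag{S2}
$$

Let $\mu=KCz$ and $\mu_0$ be the means of $q$ and $q_0$. Apply $A^{-1}-(A+B)^{-1}=A^{-1}B(A+B)^{-1}$ with $A=S^\top\Lambda S$ and $B=S^\top KS$ to get $P=C+PKC$. Hence

$$
Kb=\mu+KP\mu=O(\|\mu\|). \tag{S3}
$$

Finally, use the Donsker–Varadhan inequality $\mathbb E_{q_0}h\le\operatorname{KL}(q_0\|q)+\log\mathbb E_qe^h$ with $h(g)=a^\top(g-\mu)$. The covariance of $q$ is at most $K$, so

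$$
a^\top(\mu_0-\mu)\le\operatorname{PIF}(t)+\tfrac12\|K\|\,\|a\|^2 .
$$

Taking $a=(\mu_0-\mu)/\|K\|$ gives $\|\mu-\mu_0\|^2\le2\|K\|\operatorname{PIF}(t)$. With (S2) and (S3), this proves (9).

Together, (6) and (9) show that the PIF is bounded exactly when $\psi$ is. If (8) and (9) hold, then $|\psi(t)|=O(1+|t|\omega(t))$, and (7) follows from $\sigma^2\omega'=t\omega-\psi$. The converse is part of Proposition 4.1. ∎

**The printed form of the statement.** Take $n=i=1$, $K=1$, $m=0$ and $y_1=0$. For the weight (2), $t\omega(t)$ vanishes both at $t=0$ and as $t\to\infty$. The PIF vanishes at $t=0$ but tends to $\operatorname{KL}(q_0\|\pi)>0$, so (8) cannot be an equality. For $w^2=1/(1+e^y)$, condition (7) holds and $\sup_y yw^2<\infty$, yet $\psi(t)\to-\infty$ as $t\to-\infty$. So the absolute value is needed as well.

## C Arbitrary Responses and Actions

*Proof of Proposition 4.3:* Form $P$ from the new actions and responses, and put $L(g)=\frac12(g-z)^\top P(g-z)\ge0$. By Section 3, $dq/d\pi=e^{-L}/\mathbb E_\pi e^{-L}\ge e^{-L}$. Therefore

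$$
\operatorname{KL}(q_0\|q)\le\operatorname{KL}(q_0\|\pi)+\mathbb E_{q_0}L .
$$

Write $w_l$ for the weight of the $l$th new observation. Since $P\preceq\Lambda^{-1}$,

$$
L(g)\le\sigma^{-4}\sum_{l=1}^n w_l^2(g_l-z_l)^2\le2\sigma^{-4}\sum_{l=1}^n\big(w_l^2g_l^2+w_l^2z_l^2\big).
$$

The bounds listed after (2) give $w_l\le\beta$ and $w_l|z_l|\le\beta(c+\sigma^2/c)$, which proves (10). ∎
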